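# Multi-source Inference by High-dimensional Calibration: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration weighting transfers information from labeled source samples to a target population whose responses are unobserved. The main theorem of Zhan, Kim and Qiu (2025) states that their multi-source high-dimensional debiased calibration (MHDC) estimator is asymptotically linear when either the density ratio models or the outcome model is correct. We give a short, self-contained proof of this expansion for the unmodified estimator. One convexity lemma controls the outcome regression, the calibration weights and their perturbations. The theorem is false as printed, so some change of hypotheses is unavoidable. We amend two rate conditions and add a condition that makes the equality constraints consistent. Examples show that both amended rates are sharp up to logarithmic factors.

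**Keywords:** Calibration; convex duality; covariate shift; empirical likelihood; multiple robustness.

## 1 Introduction

Under covariate shift, a target parameter can be estimated by reweighting labeled data from other populations. Empirical likelihood allows the weights to combine several working models (Han, 2014), and approximate balance allows them to accommodate many covariates (Zubizarreta, 2015). Zhan, Kim and Qiu (2025), henceforth ZKQ, add an exact constraint on a lasso fit of the score. Their Theorem 3 gives the influence function of the resulting MHDC estimator.

The closest earlier work is Xia and Qiu (2025), which studies an augmented estimator built from similar weights. The cancellation produced by pairing calibration with a weighted regression appears there and in Tan (2020) and Ning et al. (2020). The MHDC weights raise a further difficulty. They depend on the responses through the fitted constraints, so conditioning on the covariates does not make them fixed. Moreover, ZKQ allow nearly $n$ nonzero Lagrange multipliers, whereas Xia and Qiu require fewer than $n^{1/2}$.

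This paper makes three contributions. First, we write all calibration constraints as one convex set, whose support function behaves like a lasso penalty. A single deterministic lemma then gives existence, rates, sparsity and stability. No separate construction of feasible weights or asymptotic expansion of the multipliers is needed. Second, we handle the dependence on the responses by placing the multiplier near a small set determined by the covariates. Third, we show that the printed theorem fails, and identify the required rates up to logarithms.

The ingredients are known. The lemma adapts the lasso error and support-size arguments of Bickel et al. (2009) and Belloni and Chernozhukov (2013). Duality for approximate balance is developed in Wang and Zubizarreta (2020), and the quadratic continuation of the logarithm follows Owen (2001). The leave-one-out argument follows El Karoui et al. (2013) and Su et al. (2023). The supplement of ZKQ, which contains their proof and their formal definitions of the limiting quantities, was not available to us. We use no result from their paper or its supplement.

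Section 2 describes the setting and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their scope. The Supplementary Material at the end contains all proofs.

## 2 Setting

We observe $g$ independent i.i.d. samples of $(X,Y)$, of sizes $n_{1u}$, from laws $\mathbb F_u$. We also observe an independent i.i.d. sample of $n_0$ covariate vectors from the target law $\mathbb Q$. Put $n=\sum_u n_{1u}$, and assume that each $n_{1u}/n_0$ has a positive finite limit. Let
$$\tilde c=\lim n/n_0,\qquad \mathbb F=\sum_u(n_{1u}/n)\mathbb F_u,\qquad w=d\mathbb Q_X/d\mathbb F_X .$$
We write $\mathbb F$ and $\mathbb Q$ also for expectations, $\mathbb F_n$ and $\mathbb Q_n$ for the pooled source and target averages, and $\|f\|_n^2=\mathbb F_nf^2$.

The covariate $X\in\mathbb R^p$, with $p\to\infty$, contains a subvector $Z$ of fixed dimension $q$. The parameter $\beta_0\in\mathbb R^q$ solves $\mathbb QS(\beta_0)=0$, where
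$$S(\beta)=S_a(Y,Z;\beta)+S_b(Z;\beta).$$

There is a fixed number of working functions $a_h=A_h(X^T\eta_h,Z)$. For $h$ in an index set $\mathcal D$, $a_h$ is the reciprocal of a density ratio model for one source. The other $a_h$ are the coordinates of the pre-trained scores. Let $b(X)$ be a dictionary with $b_1=1$, and define
$$U_\eta=\big(b(X),\ \{A_h'(X^T\eta_h,Z)X\}_h,\ \{a_h\}_h\big)\in\mathbb R^d ,$$
where primes denote derivatives in the first argument. We call the coordinates in the first two blocks *soft*. The estimates $\hat\eta_h$ have limits $\eta_h^*$, which give $\hat U=U_{\hat\eta}$, $U=U_{\eta^*}$, $\hat a_h$ and $a_h^*$.

The two alternative model assumptions are as follows.

* **(DR)** $1/w\in\operatorname{span}\{a_h^*:h\in\mathcal D\}$.
* **(OR)** Each $E\{S_{aj}(\beta_0)\mid X\}$ lies in the span of $b$ and $\{a_h^*:h\notin\mathcal D\}$.

## 3 HD Debiased Calibration Weighting

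The pilot weights $\hat w$ maximize $\mathbb F_n\log v$ over positive $v$, subject to $\mathbb F_nv=1$ and $\mathbb F_nv\hat a_h=1$ for $h\in\mathcal D$. Given an initial estimate $\hat\beta^{\rm ini}$, let
$$\tilde\theta_j\in\arg\min_\theta\ \tfrac12\mathbb F_n\hat w^2\{S_{aj}(\hat\beta^{\rm ini})-\theta^T\hat U\}^2+\omega_{\rm oc}|\theta|_1,\qquad j\le q. \tag{3.1}$$

The imbalance of a weight vector $v$ is $I(v)=\mathbb F_nv\hat U-\mathbb Q_n\hat U$. Let $\mathcal K$ be the set of $I\in\mathbb R^d$ satisfying these constraints:

* The soft coordinates are at most $\omega=\omega_{\rm ps}$ in absolute value, and the coordinate of $b_1$ is zero.
* The coordinate of $a_h$ equals $\iota_h=1-\mathbb Q_n\hat a_h$ for $h\in\mathcal D$, and zero for $h\notin\mathcal D$.
* $\tilde\theta_j^TI=0$ for every $j\le q$.

These are the constraints of ZKQ, with the weights scaled to have mean one. The final weights are
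$$W=\arg\max\{\mathbb F_n\log v:\ v>0,\ I(v)\in\mathcal K\}, \tag{3.2}$$
and the MHDC estimator solves
$$\hat S(\beta):=\mathbb F_nWS_a(\beta)+\mathbb Q_nS_b(\beta)=0. \tag{3.3}$$

## 4 Asymptotic Results

We define the limiting quantities by the population versions of these problems. The pilot limit $w^\circ$ has its reciprocal in the span of $1$ and $\{a_h^*\}_{h\in\mathcal D}$, and satisfies $\mathbb Fw^\circ=\mathbb Fw^\circ a_h^*=1$ for $h\in\mathcal D$. The remaining limits satisfy
$$1/w^*=\lambda^{*T}U,\qquad \mathbb Fw^*U=\mathbb QU,$$
$$f_j=\theta_j^{*T}U,\qquad \epsilon_j=S_{aj}(\beta_0)-f_j,\qquad \mathbb F(w^\circ)^2\epsilon_jU=0 .$$

Let $s\ge1$ bound the sparsity of the $\eta_h^*$, and let $s_2=\max_j|\theta_j^*|_0$. Let $s_\lambda$ be the number of nonzero limiting multipliers of the soft constraints, so that $|\lambda^*|_0\le s_\lambda+qs_2+O(1)$. Under (DR), $w^\circ=w^*=w$ and $s_\lambda=0$. Under (OR), $E(\epsilon_j\mid X)=0$. Put
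$$\ell=\log p,\qquad L=\log d,\qquad r=(s\ell/n)^{1/2}.$$
Constants do not depend on $n$.

**Condition 1.** The law of $Y$ given $X$ is common to all populations. Each $d\mathbb Q_X/d\mathbb F_{u,X}$ is bounded above and away from zero.

**Condition 2.** The vectors $X$ and $b(X)$ and the residuals $\epsilon_j$ are sub-Gaussian, and the $a_h^*$ are sub-exponential. The eigenvalues of $\mathbb FUU^T$ lie in $[1/C,C]$.

**Condition 3.** For a sub-Gaussian $H(X)\ge1$, we have $|A_h'|+|A_h''|\le H$ within a fixed distance $c$ of $X^T\eta_h^*$. With probability tending to one, $|\hat\eta_h-\eta_h^*|_2\le Cr$ and $|\hat\eta_h-\eta_h^*|_1\le C\sqrt s\,r$. For $h\in\mathcal D$, $1/C\le a_h^*\le C$ and $\mathbb Qa_h^*=1$.

**Condition 4.** The functions $w^\circ$ and $w^*$ take values in $[1/C_1,C_1]$.

**Condition 5.** The point $\beta_0$ is the unique zero of $\mathbb QS$ in a compact set $\mathcal B$, and is interior to $\mathcal B$. The functions $S_a,S_b$ are continuous on $\mathcal B$ and continuously differentiable near $\beta_0$. They and their derivatives have integrable envelopes on these sets. Also $\mathbb Q|S_b(\beta_0)|^2\le C$, and
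$$V_0=\mathbb Fw^*\partial_\beta S_a(\beta_0)+\mathbb Q\,\partial_\beta S_b(\beta_0)$$
has a bounded inverse. If the laws vary with $n$, the integrability, continuity in mean and separation of the zero are uniform in $n$.

**Condition 6.** We have $\omega\asymp(sL\ell^{1/2}/n)^{1/2}$, $\omega_{\rm oc}\asymp(L/n)^{1/2}$ with a sufficiently large constant, and
$$\sqrt s\,(s\vee s_2)\,L\sqrt{\ell\log n}=o(\sqrt n). \tag{4.1}$$

Conditions 1–6 are our precise reading of the hypotheses of ZKQ. We use the Gram matrix because $U$ contains a constant, and we form $\mathbb F$ with the actual sampling fractions. The envelope $H$ expresses their bounded-derivative assumptions and also admits the score $YZ$. We make explicit the bound on the pilot limit, the usual size requirement on the lasso constant, and the continuity, second moment and uniformity in Condition 5.

The next condition contains the amendments.

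**Condition 7.**

(a) The quantity $e_n=\max_j\|S_{aj}(\hat\beta^{\rm ini})-S_{aj}(\beta_0)\|_n$ satisfies $e_n^2=o_p\{(ns\ell\log n)^{-1/2}\}$.

(b) $s_\lambda\,\omega^2\log(n)\log(nd)\to0$.

(c) Either $\iota_h=0$ for all $h\in\mathcal D$, or the matrix $(\theta_1^*,\ldots,\theta_q^*)$, restricted to the nonconstant soft coordinates, has its $q$th singular value bounded away from zero.

Part (a) replaces $sL|\hat\beta^{\rm ini}-\beta_0|_2^2=o_p(1)$. It is vacuous for linear and generalized linear models, where $S_a=YZ$. If $\partial_\beta S_a$ has a square-integrable envelope, it follows from $|\hat\beta^{\rm ini}-\beta_0|_2^2=O_p(sL/n)$, the rate ZKQ state for their initial estimator.

Part (b) strengthens $ss_\lambda L=o(n)$ by logarithmic factors and is vacuous under (DR).

Part (c) makes the equality constraints consistent. Some such assumption is needed: if a fitted projection is a nonzero multiple of $\hat a_h$ and $\iota_h\ne0$, then $\mathcal K$ is empty. The second alternative says that the exactly balanced functions are linearly independent in the limit. This is what identifies their multipliers, whose limits ZKQ presuppose.

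**Theorem 1.** *Suppose Conditions 1–7 hold, together with (DR) or (OR). With probability tending to one, the weights exist and (3.3) has exactly one solution $\hat\beta$ in a fixed neighborhood of $\beta_0$. With $\psi_1=w^*\epsilon$ and $\psi_2=f+S_b(\beta_0)$,*
$$\sqrt{n_0}(\hat\beta-\beta_0)=-n_0^{-1/2}V_0^{-1}\Big\{\tilde c^{-1}\sum_{\rm source}\psi_{1,i}+\sum_{\rm target}\psi_{2,i}\Big\}+o_p(1). \tag{4.2}$$
*If (DR) holds or $S_a$ is free of $\beta$, then $\hat\beta$ is the only solution in $\mathcal B$, with probability tending to one.*

Equation (4.2) is the conclusion of Theorem 3 of ZKQ. A local solution is specified because (OR) says nothing about the limiting equation away from $\beta_0$.

**Proposition 1.** *There are two examples with $p=n$ and $s=s_2=1$ that satisfy (OR), Conditions 1–6, Condition 7(c) and all the rate conditions of ZKQ, and have the following properties.*

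(i) *In the first, Condition 7(b) holds and $|\hat\beta^{\rm ini}-\beta_0|\asymp n^{-1/4}\log^{3/2}n$, but $\sqrt n(\hat\beta-\beta_0)\to-\infty$ in probability.*

(ii) *In the second, Condition 7(a) holds and $s_\lambda\asymp n/\log^{5/4}n$, but (4.2) fails.*

Part (i) contradicts the printed theorem however the limiting quantities are defined. It also shows that the exponent in Condition 7(a) cannot be improved. Part (ii) shows that the printed bound on $s_\lambda$ does not suffice for the population weight $w^*$ to appear in the expansion.

## 5 Discussion

The proof rests on one identity. Let $\hat I=I(W)$, and fix a coordinate $j$, omitted from the notation. Since $\tilde\theta^T\hat I=0$,
$$\hat S(\beta_0)-\mathbb F_n\psi_1-\mathbb Q_n\psi_2=R_1-R_2+(\theta^*-\tilde\theta)^T\hat I, \tag{5.1}$$
where
$$R_1=\mathbb F_n(W-w^*)\epsilon,\qquad R_2=\mathbb F_nW\Delta_f-\mathbb Q_n\Delta_f,\qquad \Delta_f=\theta^{*T}(\hat U-U).$$
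The last term of (5.1) is at most $\omega|\tilde\theta-\theta^*|_1$ in absolute value. It is this term that fails to be negligible when the initial estimate converges too slowly. Under either model assumption, one of $R_1,R_2$ is handled by a Taylor expansion and the other by symmetrization.

Theorem 1 keeps the estimator, tuning rates, sparsity condition (4.1) and conclusion of ZKQ. It differs from their statement through Condition 7 and the readings listed in Section 4. We do not claim that the logarithms in Condition 7 are optimal. In particular, we prove no general result in the logarithmic gap between Condition 7(b) and the printed bound, where the weights may converge to a different limit.

## References

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 19:521–547.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37:1705–1732.

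El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.*, 110:14557–14562.

Han, P. (2014). Multiply robust estimation in regression analysis with missing data. *J. Amer. Statist. Assoc.*, 109:1159–1173.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference*, 11:1389–1456.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data. *Ann. Statist.*, 40:1637–1664.

Ning, Y., Peng, S. and Imai, K. (2020). Robust estimation of causal effects via a high-dimensional covariate balancing propensity score. *Biometrika*, 107:533–554.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? arXiv:2303.17102.

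Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.*, 48:811–837.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights. *Biometrika*, 107:93–105.

Xia, X. and Qiu, Y. (2025). Multiply robust inference of average treatment effects by high-dimensional empirical likelihood. arXiv:2509.00312.

Zhan, H., Kim, J. K. and Qiu, Y. (2025). Multi-source learning for target population by high-dimensional calibration. arXiv:2512.04412.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.*, 110:910–922.

# Supplementary Material

## S1 Notation and Two Lemmas

We write $x\lesssim y$ for $x=O_p(y)$, uniformly over the vectors and indices displayed. Thus we may work on an event of probability arbitrarily close to one, on which these bounds hold with fixed constants.

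By Condition 7(a), we can choose a deterministic integer $\bar s\ge s\vee s_2$ that satisfies (4.1) in place of $s\vee s_2$ and for which $e_n^2\lesssim\bar sL/n$. Put
$$k=\bar s+s_\lambda,\qquad \rho=(\bar sL/n)^{1/2},\qquad B^2=\log(n)\log(nd).$$
Conditions 6 and 7(b) give
$$\begin{gathered}
\bar s\omega\sqrt{L\log n}\to0,\qquad \sqrt k\,\omega B\to0,\qquad r+\sqrt{L/n}=o(\omega),\\
s\ell=o(n^{1/3}),\qquad \rho^2\sqrt{\log n}=o(n^{-1/2}).
\end{gathered}\tag{S.1}$$
For the second relation, use $\bar s\omega^2B^2=\bar s\omega^2(L\log n+\log^2n)$ and $\omega^2=o(n^{-1/2})$.

For $\delta\in\mathbb R^d$, let $\delta_h$ be the coefficient of $a_h$ and $\delta_{(h)}$ the block of coefficients of $A_h'X$. Define
$$[\delta]=|\delta^TU|+\sum_h\big(|\delta_h|+|X^T\delta_{(h)}|\big),\qquad D=H\sum_h|X^T(\hat\eta_h-\eta_h^*)|.$$
Wherever $D\le c$, the mean value theorem gives
$$|\delta^T(\hat U-U)|\le D[\delta]. \tag{S.2}$$

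The variable $[\delta]$ has sub-exponential norm at most $C|\delta|_2$. Both $|\lambda^*|_2$ and $|\theta_j^*|_2$ are bounded. For $\lambda^*$, this follows from Conditions 2 and 4. For $\theta_j^*$, use $\mathbb F|f_j|\le C$ and
$$C^{-1}|\theta_j^*|_2^2\le\mathbb Ff_j^2\le(\mathbb F|f_j|)^{2/3}(\mathbb Ff_j^4)^{1/3}\le C|\theta_j^*|_2^{4/3}.$$

**Lemma S1.** *There is a deterministic $\kappa=o(k^{-1/2})$ such that, with $\langle\delta\rangle=|\delta|_2+\kappa|\delta|_1$, the following hold with probability tending to one.*

(a) *At all observations, $H+|\epsilon_j|\le C\sqrt{\log n}$, $[\delta]\le CB|\delta|_1$, $[\lambda^*]\le C\log n$ and $D\le n^{-1/7}$.*

(b) *For all $\delta$, $\|[\delta]\|_n\le C\langle\delta\rangle$. For $R=U$ and $R=\hat U$,*
$$C^{-1}|\delta|_2-\kappa|\delta|_1\le\|\delta^TR\|_n\le C\langle\delta\rangle. \tag{S.3}$$

(c) *$\|MD\|_n\le Cr$ for $M\in\{1,\epsilon_j,[\lambda^*],[\theta_j^*]\}$.*

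(d) *$|\mathbb F_nw^*U-\mathbb Q_nU|_\infty+|\mathbb F_n(w^\circ)^2\epsilon_jU|_\infty\le C\sqrt{L/n}$.*

*The bounds on $[\delta]$ and $D$ also hold for the target sample.*

*Proof.* Part (a) follows from union bounds. In particular, $\max D\le Cs\ell\log n/\sqrt n$.

Suppose $R_i\in\mathbb R^m$ are independent, $\|\delta^TR_i\|_{\psi_2}\le K|\delta|_2$, $t\log m\le n$ and $m\to\infty$. With probability tending to one, for all $\delta$,
$$|(\mathbb F_n-\mathbb F)(\delta^TR)^2|\le CK^2\sqrt{t\log m/n}\,\big(|\delta|_2^2+|\delta|_1^2/t\big). \tag{S.4}$$
This is the standard argument of Loh and Wainwright (2012). Bernstein's inequality and nets bound the bilinear form at pairs of $t$-sparse unit vectors. Sorting the coordinates splits $\delta$ into $t$-sparse blocks whose norms sum to at most $|\delta|_2+|\delta|_1/\sqrt t$.

Let $\mathcal A_0=\{H\le C\sqrt{\log n},\ \max_h|a_h^*|\le C\log n\}$, with $C$ large enough that its complement has probability at most $n^{-2}$. Then
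$$\big\|[\delta]1_{\mathcal A_0}\big\|_{\psi_2}\le C\sqrt{\log n}\,|\delta|_2. \tag{S.5}$$
With probability tending to one, this truncation changes no observation. By Cauchy–Schwarz it changes $\mathbb F(\delta^TU)^2$ by $o(|\delta|_2^2)$. Apply (S.4) to $U1_{\mathcal A_0}$ and to $X$, with $t=k$. Since $kL\log^2n=o(n)$, this proves (b) for $[\delta]$ and $U$. The result for $\hat U$ follows from (S.2) and (a).

For (c), apply (S.4) with $t=s$ to $MHX$, truncated to $\mathcal A_0\cap\{|M|\le C\log n\}$. Its second-moment matrix is bounded, and $K^2\sqrt{s\ell/n}\to0$ for $K=C\log^{3/2}n$.

For (d), use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). An average of $n$ independent centered variables with bounded $\psi_{2/3}$ norms exceeds $C(\sqrt{t/n}+t^{3/2}/n)$ in absolute value with probability at most $2e^{-t}$. Take $t=2L$, use $L^2=o(n)$, and apply a union bound. ∎

Call a differentiable function $G$ *regular* if
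$$\nabla G(x)-\nabla G(y)=\mathbb F_n(cRR^T)(x-y)\qquad\text{for all }x,y,$$
where $R$ satisfies (S.3) and the scalars $c_i\in[1/C,C]$ may depend on $x,y$. For a compact convex set $\mathcal C$, write $\sigma_{\mathcal C}(x)=\max_{I\in\mathcal C}x^TI$. A point $x$ minimizes $G+\sigma_{\mathcal C}$ exactly when $-\nabla G(x)$ belongs to $\mathcal C$ and attains this maximum.

**Lemma S2.** *Let $G$ be regular, and let $x^*$ be supported on a set $T$ with $|T|\le Ct$, where $t\le k$. Let $\mathcal C=\mathcal C_T\times[-\nu,\nu]^{T^c}$, where $\mathcal C_T\subset[-3\nu,3\nu]^T$ is nonempty, closed and convex. Suppose*
$$|\delta^T\nabla G(x^*)|\le\tfrac\nu2|\delta|_1+C\sqrt t\,\nu|\delta|_2\qquad\text{for all }\delta. \tag{S.6}$$
*Then, for large $n$, $G+\sigma_{\mathcal C}$ has a unique minimizer $\hat x$, and*
$$|\hat x|_0=O(t),\qquad |\hat x-x^*|_2=O(\sqrt t\,\nu).$$
*If an $O(k)$-sparse vector $y$ minimizes $G_1+\sigma_{\mathcal C}$, with $G_1$ convex and differentiable, then*
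$$|\hat x-y|_2^2\le C(\hat x-y)^T(\nabla G_1-\nabla G)(y). \tag{S.7}$$

*Proof.* We have
$$\sigma_{\mathcal C}(x^*+\delta)-\sigma_{\mathcal C}(x^*)\ge\nu|\delta|_1-4\nu|\delta_T|_1.$$
If the objective at $x^*+\delta$ is no larger than at $x^*$, regularity and (S.6) therefore give
$$C^{-1}\|\delta^TR\|_n^2+\tfrac\nu2|\delta|_1\le C\sqrt t\,\nu|\delta|_2 .$$
Hence $|\delta|_1\le C\sqrt t|\delta|_2$, and (S.3) yields $|\delta|_2\le C\sqrt t\,\nu$. The sublevel set is bounded, so a minimizer $\hat x$ exists and obeys these bounds.

Suppose $\hat x$ has $N$ nonzero coordinates outside $T$. On each of them, $|\nabla_jG(\hat x)|=\nu$. Test $\nabla G(\hat x)$ against the corresponding sign vector, using (S.6), regularity and (S.3). This gives
$$N\nu\le N\nu/2+C\sqrt t\,\nu(\sqrt N+\kappa N).$$
Since $\kappa\sqrt t\to0$, we obtain $N=O(t)$.

Finally, monotonicity of $\partial\sigma_{\mathcal C}$ gives $(\hat x-y)^T\{\nabla G(\hat x)-\nabla G_1(y)\}\le0$. By sparsity and (S.3),
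$$|\hat x-y|_2^2\le C(\hat x-y)^T\{\nabla G(\hat x)-\nabla G(y)\}.$$
Combining these proves (S.7). Taking $G_1=G$ proves uniqueness. ∎

## S2 Proof of Theorem 1

Let $\phi(t)=1/t$ on $[1/(2C_1),2C_1]$, continued outside this interval by its tangent lines. Let $\Phi'=\phi$. Then $-\phi'$ is bounded above and away from zero.

### S2.1 The pilot weights and the regression

Let $\hat a=(1,\hat a_h:h\in\mathcal D)$. By (S.3), the finite-dimensional function
$$\alpha\mapsto\mathbf 1^T\alpha-\mathbb F_n\Phi(\alpha^T\hat a)$$
is strongly convex. Its gradient at the coefficient vector of $1/w^\circ$ is $O_p(r)$. Its minimizer $\hat\alpha$ therefore satisfies $|\hat\alpha^T\hat a-1/w^\circ|\lesssim r+D$ at every source observation.

These values lie in the interval where $\phi(t)=1/t$. The first-order conditions are thus those of the pilot empirical likelihood, and
$$|\hat w-w^\circ|\lesssim r+D .$$

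It follows that the loss in (3.1) is regular. Omit $j$, and put $e=S_a(\hat\beta^{\rm ini})-S_a(\beta_0)-\Delta_f$, so that $\|e\|_n\lesssim\rho$. The negative derivative of the loss at $\theta^*$ in direction $\delta$ is
$$\mathbb F_n(w^\circ)^2\epsilon\,\delta^TU+\mathbb F_n(w^\circ)^2\epsilon\,\delta^T(\hat U-U)+\mathbb F_n\big[\{\hat w^2-(w^\circ)^2\}\epsilon+\hat w^2e\big]\delta^T\hat U .$$
By Lemma S1, its absolute value is at most $C\sqrt{L/n}\,|\delta|_1+O_p(\rho)\langle\delta\rangle$. Since $\rho\kappa=o(\omega_{\rm oc})$, Lemma S2 applies with $\nu=\omega_{\rm oc}$, $t=\bar s$ and $\mathcal C=[-\nu,\nu]^d$. Hence
$$|\tilde\theta|_0\lesssim\bar s,\qquad |\tilde\theta-\theta^*|_2\lesssim\rho,\qquad |\tilde\theta-\theta^*|_1\lesssim\bar s\sqrt{L/n}. \tag{S.8}$$

### S2.2 The dual problem

Condition 3 and Lemma S1 give $|\iota|_2\lesssim r=o(\omega)$, so $\mathcal K\subset[-\omega,\omega]^d$. Moreover, $\mathcal K$ contains a point $I^0$ with $|I^0|_2\lesssim r$. If $\iota=0$, take $I^0=0$. Otherwise, Condition 7(c) and (S.8) allow us to solve the $q$ projection equations for the nonconstant soft coordinates with norm $O_p(|\iota|_2)$.

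By (S.8), the equality constraints involve only a set $T_0$ of $O_p(\bar s)$ coordinates. Thus $\mathcal K$ has the product form required by Lemma S2.

Define the regular functions
$$\hat G(\lambda)=\mathbb Q_n\lambda^T\hat U-\mathbb F_n\Phi(\lambda^T\hat U),\qquad G(\lambda)=\mathbb Q_n\lambda^TU-\mathbb F_n\Phi(\lambda^TU).$$
Uniformly over $\lambda$ with $\max_i[\lambda-\lambda^*](X_i)\le1$, we have
$$|\delta^T(\nabla\hat G-\nabla G)(\lambda)|\lesssim r\langle\delta\rangle. \tag{S.9}$$
Indeed, (S.2) bounds the left side by
$$\mathbb Q_nD[\delta]+C\mathbb F_nD[\delta]+C\mathbb F_nD([\lambda^*]+1)|\delta^T\hat U|,$$
and Lemma S1 applies to each term.

By Lemma S1(d) and (S.9), both $\nabla G(\lambda^*)$ and $\nabla\hat G(\lambda^*)$ have maximum norm $o_p(\omega)$. Lemma S2 therefore gives a minimizer $\hat\lambda$ of $\hat G+\sigma_{\mathcal K}$ with
$$|\hat\lambda|_0\lesssim k,\qquad |\hat\lambda-\lambda^*|_2\lesssim\sqrt k\,\omega. \tag{S.10}$$
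Set $W=\phi(\hat\lambda^T\hat U)$ for now. Its imbalance $\hat I=-\nabla\hat G(\hat\lambda)$ lies in $\mathcal K$ and maximizes $\hat\lambda^TI$ there. The next subsection identifies $W$ with (3.2).

### S2.3 Locating the multiplier

We construct a finite set $\Lambda$ of $O(k)$-sparse vectors and a point $\lambda_0\in\Lambda$, both determined by the covariates, with these properties:

1. $\log|\Lambda|\lesssim\bar sL$, $|\lambda_0-\lambda^*|_2\lesssim\sqrt k\,\omega$, and $|\lambda-\lambda_0|_2\lesssim\sqrt{\bar s}\,\omega$ for $\lambda\in\Lambda\cup\{\hat\lambda\}$.
2. $\max_{\lambda\in\Lambda}\max_i[\lambda-\lambda^*](X_i)=o_p(1)$.
3. $\hat\lambda$ is within $\ell_1$ distance $\tau$ of $\Lambda$, for a deterministic $\tau=o(1/B)$.

If $s_\lambda=O(\bar s)$ and $\log n=O(L)$, (S.10) already gives these properties with $\Lambda=\{\lambda^*\}$. The following construction covers the general case.

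Choose a deterministic integer $K=O(\bar s)$ such that $|T_0|\le K\le d$ on our event. Let $\mathcal M$ be the set of $K$-sparse vectors with entries in $(\omega/K)\mathbb Z\cap[-2\omega,2\omega]$. Then $\log|\mathcal M|\le CKL$. For $\mu\in\mathcal M$, define
$$\lambda_\mu=\arg\min_\lambda\{G(\lambda)+\mu^T\lambda+\omega|\lambda|_1\},\qquad \Lambda=\{\lambda_\mu:\mu\in\mathcal M\}.$$
Lemma S2 applies with $\mathcal C=\mu+[-\omega,\omega]^d$. It gives the sparsity and the bound on $\lambda_0$. Also, (S.7) gives $|\lambda_\mu-\lambda_0|_2\lesssim|\mu|_2\lesssim\sqrt{\bar s}\,\omega$.

Define $\lambda_\mu^{(i)}$ by deleting the $i$th source term from $G$. (Set any of these minimizers to $\lambda^*$ if it is not uniquely defined.) Deletion changes the norm in (S.3) by at most $CB|\delta|_1/\sqrt n$, where $B/\sqrt n=o(k^{-1/2})$. It changes the gradient at $\lambda^*$ by at most $CB/n=o(\omega)$ in maximum norm. The preceding bounds therefore also hold for $\lambda_\mu^{(i)}$, uniformly in $i$ and $\mu$.

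These vectors are independent of $X_i$. Apply (S.5) and union bounds separately to $\lambda_0^{(i)}-\lambda^*$ and $\lambda_\mu^{(i)}-\lambda_0^{(i)}$. This gives
$$\max_{i,\mu}[\lambda_\mu^{(i)}-\lambda^*](X_i)\lesssim\sqrt k\,\omega\log n+\bar s\omega\sqrt{L\log n}\to0 .$$
In particular, $\phi(\lambda_\mu^{(i)T}U_i)$ is bounded. For $\delta=\lambda_\mu-\lambda_\mu^{(i)}$, (S.7) now gives $|\delta|_2^2\lesssim B|\delta|_1/n$. By sparsity, $|\delta|_1\lesssim kB/n$, so $[\delta](X_i)\lesssim kB^2/n\to0$. This proves property 2.

Outside $T_0$, the vector $\hat I$ agrees with a subgradient of $\omega|\cdot|_1$ at $\hat\lambda$. Consequently $\hat\lambda$ minimizes
$$\hat G(\lambda)+\hat\mu^T\lambda+\omega|\lambda|_1$$
for some $\hat\mu$ supported on $T_0$ with $|\hat\mu|_\infty\le2\omega$. Round $\hat\mu$ to $\mu\in\mathcal M$ with $|\mu-\hat\mu|_2\le\omega$. By property 2, (S.9) applies at $\lambda_\mu$, and (S.7) gives $|\hat\lambda-\lambda_\mu|_2\lesssim\omega$. This completes property 1 and proves property 3 with $\tau=C\sqrt k\,\omega$.

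Properties 2 and 3, (S.2) and Lemma S1(a) imply $\max_i|\hat\lambda^T\hat U_i-1/w^*(X_i)|=o_p(1)$. Hence $W=1/(\hat\lambda^T\hat U)>0$, and
$$\max_i|W_i-w^*(X_i)|=o_p(1). \tag{S.11}$$
For any feasible $v$,
$$\mathbb F_n\log(v/W)\le\mathbb F_n(v-W)/W=\hat\lambda^T\{I(v)-\hat I\}\le0,$$
and the first inequality is strict unless $v=W$. Thus $W$ is the unique solution of (3.2).

### S2.4 The remainders

The last term of (5.1) is $O_p(\bar s\omega\sqrt{L/n})=o_p(n^{-1/2})$ by (S.8). Two observations handle $R_1$ and $R_2$.

First, suppose $x\in\mathbb R^d$ has bounded norm and vanishing derivative blocks. Taylor expansion about either endpoint gives
$$x^T(\hat U-U)=\zeta^TU+O(D^2)=\zeta^T\hat U+O(D^2),\qquad |\zeta|_1\lesssim\bar s\sqrt{L/n}, \tag{S.12}$$
where $\zeta_{(h)}=x_h(\hat\eta_h-\eta_h^*)$ and the other coordinates of $\zeta$ vanish. This applies to $\lambda^*$ under (DR) and to $\theta^*$ under (OR).

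Second, for $\mathcal A\subset\mathbb R^n$ and independent random signs $\chi_i$, put
$$\mathfrak R(\mathcal A)=E_\chi\sup_{a\in\mathcal A}\Big|n^{-1/2}\sum_i\chi_ia_i\Big|.$$
This quantity is subadditive under sums of sets and is unchanged by taking convex hulls. For a finite set it is at most $C\sqrt{\log(2|\mathcal A|)}\max_a\|a\|_n$. Coordinatewise $M$-Lipschitz maps that vanish at zero multiply it by at most $2M$. The expected supremum of a centered average of independent terms is at most $2n^{-1/2}E\mathfrak R$. These last two facts are the contraction and symmetrization inequalities (Ledoux and Talagrand, 1991, Theorem 4.12 and Lemma 6.3).

Let
$$\mathcal E(x)=\{x^T(U_\eta-U):\ \max_h|\eta_h-\eta_h^*|_1\le C\sqrt s\,r\}.$$
In this definition, clip each $X^T(\eta_h-\eta_h^*)$ to $[-c,c]$. By Lemma S1(a), clipping does not affect $\hat U$ on either sample. Contraction, applied for each $h$, gives
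$$\mathfrak R\{\mathcal E(x)\}\le C\,\max_i(H[x])(X_i)\ \max_{j\le p}\|X_j\|_n\ \frac{s\ell}{\sqrt n}. \tag{S.13}$$
Here $E\max_j\|X_j\|_n^2=O(1)$ by Bernstein's inequality, and $s\ell/\sqrt n=o(n^{-1/6})$.

**Case (DR).** Now $k=\bar s$, and $\lambda^{*T}I$ is constant on $\mathcal K$. Thus $\lambda^*$ minimizes $-\lambda^TI^0+\sigma_{\mathcal K}(\lambda)$. For $\delta=\hat\lambda-\lambda^*$, (S.7), (S.9) and Lemma S1(d) give
$$|\delta|_2^2\lesssim|\delta^T\{I^0+\nabla\hat G(\lambda^*)\}|\lesssim\rho|\delta|_2 .$$
Hence $|\delta|_2\lesssim\rho$ and $|\delta|_1\lesssim\bar s\sqrt{L/n}$. The difference
$$u=1/W-1/w=\delta^T\hat U+\lambda^{*T}(\hat U-U)$$
therefore satisfies $\|u\|_n\lesssim\rho$. Since $W-w=-w^2u+O(u^2)$, (S.12) and Lemma S1 yield
$$|R_1|\lesssim|(\delta+\zeta)^T\mathbb F_nw^2\epsilon U|+\mathbb F_n|\epsilon|\big(D[\delta]+D^2+u^2\big)\lesssim\rho^2\sqrt{\log n}=o(n^{-1/2}).$$

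Next,
$$R_2=\mathbb F_n(W-w)\Delta_f+(\mathbb F_nw\Delta_f-\mathbb Q_n\Delta_f).$$
The first term is $O_p(\rho r)$. The second is a difference of centered empirical processes indexed by $\mathcal E(\theta^*)$, because $\mathbb Fwh=\mathbb Qh$ for each fixed function $h$ of $X$. It is $o_p(n^{-1/2})$ by symmetrization and (S.13).

**Case (OR).** By (S.12) and (S.11),
$$R_2=\zeta^T\hat I+O_p(r^2)=o_p(n^{-1/2}).$$
For $R_1$, write
$$W=\phi\{1/w^*+u+(\hat\lambda-\lambda_0)^T(\hat U-U)\},\qquad u=(\hat\lambda-\lambda^*)^TU+\lambda_0^T(\hat U-U).$$
Dropping the last term inside $\phi$ changes $R_1$ by at most
$$C\|\epsilon D\|_n\big\|[\hat\lambda-\lambda_0]\big\|_n\lesssim r\sqrt{\bar s}\,\omega=o(n^{-1/2}).$$
By property 3, $u$ belongs to the set
$$\mathcal A=(\lambda_0-\lambda^*)^TU+\{(\lambda-\lambda_0)^TU:\lambda\in\Lambda\}+\{\delta^TU:|\delta|_1\le\tau\}+\mathcal E(\lambda_0),$$
which depends only on the covariates. Properties 1 and 2, (S.3) and (S.13) give
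$$\mathfrak R(\mathcal A)\lesssim\sqrt k\,\omega+\bar s\omega\sqrt L+\tau\sqrt L+n^{-1/6}\log^{3/2}n=o(1/\sqrt{\log n}).$$

Given the covariates, the $\epsilon_i$ are independent and centered. Symmetrization and contraction therefore bound the conditional expectation of
$$\sup_{a\in\mathcal A}\sqrt n\,\big|\mathbb F_n\epsilon\{\phi(1/w^*+a)-w^*\}\big|$$
by $C\,E(\max_i|\epsilon_i|\mid\text{covariates})\,\mathfrak R(\mathcal A)=o_p(1)$. Thus $R_1=o_p(n^{-1/2})$.

### S2.5 Solving the estimating equation

In both cases, $\mathbb Fw^*\epsilon=\mathbb Q\epsilon=0$. Under (OR) this is immediate. Under (DR) it follows by multiplying $\mathbb Fw^2\epsilon U=0$ by $\lambda^*$. Consequently $\mathbb F\psi_1=\mathbb Q\psi_2=0$, and (5.1) gives
$$\hat S(\beta_0)=\mathbb F_n\psi_1+\mathbb Q_n\psi_2+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

By (S.11) and Condition 5,
$$\sup_{|\beta-\beta_0|_2\le t}\|\partial_\beta\hat S(\beta)-V_0\|\le\varepsilon(t)+o_p(1),$$
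where $\varepsilon(t)\to0$ as $t\to0$. The map $\beta\mapsto\beta-V_0^{-1}\hat S(\beta)$ is therefore a contraction of a small fixed ball into itself, with probability tending to one. Its unique fixed point is within $O_p(n^{-1/2})$ of $\beta_0$. The same derivative bound gives
$$\hat\beta-\beta_0=-V_0^{-1}\hat S(\beta_0)+o_p(n^{-1/2}),$$
which is (4.2).

Finally, (S.11) and the uniform law of large numbers show that $\hat S-(\mathbb Fw^*S_a+\mathbb QS_b)\to0$ in probability, uniformly on $\mathcal B$. The function in parentheses equals $\mathbb QS$ under (DR). It also does so under (OR) when $S_a$ is free of $\beta$, since then $\mathbb Fw^*S_a=\mathbb Fw^*f=\mathbb Qf=\mathbb QS_a$. In these cases there is no other solution. ∎

## S3 Proof of Proposition 1

Take $g=q=1$ and $p=n=n_0$. Under $\mathbb Q$, let $X_2,X_3$ be uniform on $[-\pi,\pi]$ and let $\chi_0,\ldots,\chi_{p-3}$ be random signs, all independent. For an integer $N$ chosen below, set
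$$Z=\chi_0+N^{-1/2}\sum_{j=1}^N\chi_j,\qquad X=(Z,X_2,X_3,\chi_1,\ldots,\chi_{p-3}),\qquad b=(1,\chi_1,\ldots,\chi_{p-3}).$$
Use the pre-trained score $\sin X_2$ and the reciprocal ratio model $1+\frac12\sin X_3$, with $\hat\eta=\eta^*$. The source density $1/w$ will depend only on the signs and lie in $[1/2,3/2]$. Then $w^\circ=1$.

The functions $1$, $\chi_j$ and $\chi_j\cos X_h$ are mutually orthogonal under $\mathbb Q$. They are also orthogonal to the six linearly independent functions $\sin X_h$ and $X_{h'}\cos X_h$, where $h,h'\in\{2,3\}$. Replacing $\chi_0$ by $Z$ is a well-conditioned linear change. Thus the required eigenvalue bounds hold under $\mathbb Q$, and hence under $\mathbb F$. Note that $\omega\asymp n^{-1/2}\log^{3/4}n$.

**(i)** Let $N=\lfloor\sqrt n/\log^3n\rfloor$ and
$$\frac1w=1+\frac1{2N}\sum_{j=1}^N\chi_j,\qquad Y=\chi_{N+1},\qquad S_a=Y-\beta Z,\qquad S_b=-\beta .$$
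Then $\beta_0=0$, (OR) holds, $w^*=w$ and $s_\lambda=N$. Take $\hat\beta^{\rm ini}=-1/(2\sqrt N)$. All the stated hypotheses hold.

Let $e_Y$ select the coordinate $\chi_{N+1}$, and let $\lambda^\dagger$ be $\lambda^*$ with its constant coordinate removed. The response in (3.1) is
$$(e_Y+\lambda^\dagger)^TU+\chi_0/(2\sqrt N),$$
and its last term is orthogonal to $U$ under $\mathbb F$. Sections S2.1–S2.3 do not use correctness of either model. They apply with $e_Y+\lambda^\dagger$ in place of $\theta^*$, no initial error, and $\bar s=N+1$. We obtain (S.11) and
$$|\tilde\theta-e_Y-\lambda^\dagger|_1+|\hat\lambda-\lambda^*|_1\lesssim N\omega\to0 .$$

The set $\mathcal K$ contains a point whose coordinates at $\chi_1,\ldots,\chi_N$ all equal $\omega$. Indeed, its projection equation is met by a $Y$-coordinate of $-\omega/2+o_p(\omega)$. Since $\hat I$ maximizes $\hat\lambda^TI$ on $\mathcal K$, it follows that
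$$\lambda^{\dagger T}\hat I=\omega/2+o_p(\omega).$$
The equation $\tilde\theta^T\hat I=0$ then gives $e_Y^T\hat I=-\omega/2+o_p(\omega)$. Therefore
$$\hat\beta=\frac{e_Y^T\hat I+\mathbb Q_nY}{1+\mathbb F_nWZ}=-\frac\omega2+o_p(\omega),$$
and $\sqrt n\hat\beta\to-\infty$ in probability.

**(ii)** Let $N=\lfloor n/\log^{5/4}n\rfloor$ and $1/w=1+\chi_1/2$. In $b$, replace $(\chi_1,\ldots,\chi_N)^T$ by its image under an orthogonal matrix whose first column is $N^{-1/2}\mathbf 1$. Take $S_a=Y=\chi_{N+1}+\epsilon$, with $\epsilon$ independent standard normal, and $S_b=-\beta$. Then $w^*=w$ and $s_\lambda=N$, so $ss_\lambda L=o(n)$.

However, $|\mathbb FU-\mathbb QU|_\infty=1/(2\sqrt N)=o(\omega)$. Under (OR), Sections S2.1–S2.4 use population balance only through $|\nabla G(\lambda^*)|_\infty=o_p(\omega)$. They therefore apply with the constant weight $1$ in place of $w^*$, and give (4.2) with $\psi_1=\epsilon$. This differs from the expansion with $\psi_1=w\epsilon$ by $\sqrt n\,\mathbb F_n(1-w)\epsilon$, which has a nondegenerate normal limit. ∎
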